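# On Sums of Two Convex Vector-Valued $n$-Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,\Gamma,\mu)$ be a finite atomless measure space with $L_1$ separable. Call an $n$-set function convex if, for any two points and any ratio, the convexity inequality holds along some Morris sequence. We prove that a function $\Gamma^n\to\mathbb R^p$ is the sum of two continuous convex $n$-set functions if and only if it is continuous and bounded below. A uniformly continuous function has uniformly continuous convex summands, and a Lipschitz function has convex summands with modulus of continuity $O(t\log^2(1/t))$. For one explicit Lipschitz function, both summands must have modulus at least of order $t\log(1/t)$.

## 1. Introduction

Optimization over measurable subsets goes back to Morris [10], and Corley [3] extended it to functions of $n$ sets. Since a $\sigma$-algebra contains no line segments, convexity in this theory is defined through Morris sequences. These are sequences of sets whose characteristic functions converge weak* to a convex combination of two given characteristic functions. Epigraphs, subdifferentials of sums, and multiobjective programs have been studied on this basis; see [2, 5, 6, 7].

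In what follows, $(X,\Gamma,\mu)$ is a finite atomless measure space with $\mu(X)>0$ and $L_1(X,\Gamma,\mu)$ separable. We use the definition of Lin [7, Definition 2.10], which requires the convexity inequality along *some* Morris sequence. Lin applies it to the problem

$$\text{minimize } F(A)\quad\text{subject to } A\in\Gamma^n,\ G(A)\leqq 0, \tag{P1}$$

with $F$ and $G$ each assumed convex. The two functions may need different Morris sequences, so it is not clear what these assumptions say about a Lagrangian. This suggests a question that does not seem to have been raised: *which $n$-set functions are sums of two convex ones?*

We show that every continuous function that is bounded below is such a sum, with continuous summands (Theorem 3.6). The summands can be nearly as regular as the given function. If it is Hölder continuous of exponent $\alpha\le1$, they can be taken Hölder continuous of every exponent less than $\alpha$. Some loss is unavoidable when $\alpha=1$ (Theorem 3.8). We also give an explicit instance of (P1) for which the scalarization theorem [7, Theorem 3.8] fails. The definition matters here: if the inequality is required along *every* Morris sequence, then sums of convex functions are trivially convex.

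The same choice between "some" and "every" occurs for geodesics in optimal transport [8], but we know of no comparable representation theorem there. Closest in method is Tartar's problem of describing the diagonal traces of separately convex functions on $\mathbb R^2$ [12, 4]. We first represent a Lipschitz set function as the trace of a separately convex function of two sets. We then construct the summands one point at a time, using envelopes like those of McShane [9].

## 2. Preliminaries

We identify $A=(A_1,\dots,A_n)\in\Gamma^n$ with the subset $\bigcup_i A_i\times\{i\}$ of $Y=X\times\{1,\dots,n\}$, and put

$$\nu(A)=\frac1{n\mu(X)}\sum_{i=1}^n\mu(A_i),\qquad d(A,B)=\nu(A\,\Delta\, B).$$

Sets at distance zero are identified. Then $(\Gamma^n,d)$ is a complete separable metric space of diameter $1$, and $d$ is within constant factors of the distance used in [7].

Let $Q=\{u\in L_\infty(\nu):0\le u\le1\}$ and $\langle g,u\rangle=\int gu\,d\nu$. Fix a dense sequence $(g_l)$ in the unit ball of $L_1(\nu)$. The norm $\|u\|_*=\sum_l2^{-l}|\langle g_l,u\rangle|$ induces the $w^*$-topology on $Q$. For fixed $B$, the function

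$$u\longmapsto\int|u-\chi_B|\,d\nu=\nu(B)+\langle1-2\chi_B,u\rangle \tag{1}$$

is affine and $w^*$-continuous on $Q$, and it extends $d(\cdot,B)$. In particular, the $w^*$-continuous set functions of [7] are exactly the $d$-continuous ones.

**Definition 2.1.** Let $[\Omega,\Lambda]=\{V:\Omega\cap\Lambda\subset V\subset\Omega\cup\Lambda\}$. A *Morris sequence* for $(\Omega,\Lambda,\lambda)\in\Gamma^n\times\Gamma^n\times[0,1]$ is a sequence $V^k\in[\Omega,\Lambda]$ with

$$\chi_{V^k}\xrightarrow{w^*}u_\lambda:=(1-\lambda)\chi_\Omega+\lambda\chi_\Lambda .$$

Such sequences always exist [10, Proposition 3.2 and Lemma 3.3]. By (1), they satisfy $d(V^k,\Omega)\to\lambda d(\Omega,\Lambda)$ and $d(V^k,\Lambda)\to(1-\lambda)d(\Omega,\Lambda)$. The inclusion $V\subset\Omega\cup\Lambda$ is not spelled out in [7]. Our proofs remain valid if it is omitted.

**Definition 2.2** [7]. A function $F:\Gamma^n\to\mathbb R^p$ is *convex* if every $(\Omega,\Lambda,\lambda)$ has a Morris sequence with

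$$\limsup_{k\to\infty}F_i(V^k)\le(1-\lambda)F_i(\Omega)+\lambda F_i(\Lambda)\quad\text{for all } i. \tag{2}$$

A subfamily $S\subset\Gamma^n$ is *convex* if it contains a Morris sequence for every $(\Omega,\Lambda,\lambda)\in S\times S\times[0,1]$.

Equivalently, $F$ is convex if for every $(\Omega,\Lambda,\lambda)$ and $\varepsilon>0$ there is $V\in[\Omega,\Lambda]$ with

$$\|\chi_V-u_\lambda\|_*\le\varepsilon,\qquad F_i(V)\le(1-\lambda)F_i(\Omega)+\lambda F_i(\Lambda)+\varepsilon\quad\text{for all } i. \tag{3}$$

Hence uniform limits of convex functions are convex.

**Definition 2.3.** A function $\Phi:\Gamma^n\to\mathbb R$ is

- *regular* if $\Phi(A)=\varphi(\chi_A)$ for some $w^*$-continuous convex function $\varphi$ on $Q$;
- *locally regular* if every point has a neighborhood on which $\Phi$ equals a regular function that is at most $\Phi$ on all of $\Gamma^n$;
- *tame* if it is a uniform limit of locally regular functions.

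Each of these classes consists of continuous functions and contains the constants. Each is closed under finite sums, finite maxima, and multiplication by nonnegative numbers.

We shall use the two moduli

$$\eta(t)=t\log(e/t),\qquad\omega(t)=t\log^2(e^3/t),\qquad\eta(0)=\omega(0)=0.$$

The first is increasing and concave on $[0,1]$, and the second on $[0,2]$. On $[0,1]$ we have $t\le\eta(t)\le\omega(t)$. Since $\eta$ lies below its tangents,

$$\eta(t)\le s+t\log(1/s)\qquad(s>0). \tag{4}$$

For $0\le y\le x\le1$ and $0\le z\le x+y$, concavity gives

$$\omega(x)+\omega(y)-\omega(z)\ge2\omega(y)-\omega(2y)\ge\eta(y). \tag{5}$$

## 3. Main Results

We first need a way to verify convexity by small steps. Its proof uses the maximal-element argument of Brézis and Browder [1].

**Lemma 3.1.** *Let $F:\Gamma^n\to\mathbb R^p$ be continuous. Suppose that for all $V,\Lambda\in\Gamma^n$ and $\varepsilon>0$ there are arbitrarily small $\theta>0$ such that some Morris sequence for $(V,\Lambda,\theta)$ satisfies*

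$$\limsup_kF_i(V^k)\le(1-\theta)F_i(V)+\theta F_i(\Lambda)+\varepsilon\theta\quad\text{for all } i.$$

*Then $F$ is convex.*

*Proof.* Fix $\Omega,\Lambda$, $\lambda\in(0,1)$ and $\varepsilon>0$. Let $E$ be the set of pairs $(t,V)\in[0,\lambda]\times[\Omega,\Lambda]$ that satisfy (3) with $t$ in place of $\lambda$. It is closed and contains $(0,\Omega)$. Order it by

$$(t,V)\preceq(t',V')\iff(1-\lambda)\,d(V,V')\le2(t'-t).$$

Suppose that $(t,V)\in E$ and $t<\lambda$. Apply the hypothesis with $\varepsilon/2$, taking $\theta$ so small that $t'=t+\theta(1-t)\le\lambda$. A late term $V'$ of the resulting sequence lies in $[V,\Lambda]\subset[\Omega,\Lambda]$ and satisfies

$$d(V,V')\le2\theta,\qquad\|\chi_{V'}-(1-\theta)\chi_V-\theta\chi_\Lambda\|_*\le\varepsilon\theta,$$

$$F_i(V')\le(1-\theta)F_i(V)+\theta F_i(\Lambda)+\varepsilon\theta\quad\text{for all } i.$$

Since $1-t'=(1-\theta)(1-t)$ and $(1-\theta)\varepsilon+\theta\varepsilon=\varepsilon$, the pair $(t',V')$ belongs to $E$. It is a successor of $(t,V)$ with $t'>t$.

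Start from $(t_0,V_0)=(0,\Omega)$. Let $s_k$ be the supremum of the first coordinates of the successors of $(t_k,V_k)$, and choose a successor $(t_{k+1},V_{k+1})$ with $t_{k+1}>s_k-2^{-k}$. This sequence is Cauchy, and its limit $(t,V)\in E$ is a successor of every term. Any successor $(t',V')$ of the limit has $t'\le s_k<t+2^{-k}$ for all $k$, so $t'=t$. Therefore $t=\lambda$, which proves (3). ∎

**Corollary 3.2.** *If $\Phi_1,\dots,\Phi_p$ are tame, then $(\Phi_1,\dots,\Phi_p)$ is convex.*

*Proof.* We may assume that the $\Phi_i$ are locally regular. Given $V$, let $\varphi_i$ define a regular minorant of $\Phi_i$ that equals $\Phi_i$ near $V$. For small $\theta$, every Morris sequence for $(V,\Lambda,\theta)$ satisfies

$$\lim_k\Phi_i(V^k)=\varphi_i\big((1-\theta)\chi_V+\theta\chi_\Lambda\big)\le(1-\theta)\Phi_i(V)+\theta\Phi_i(\Lambda).$$

Now apply Lemma 3.1. ∎

For a finite partition $\mathcal P$ of $Y$ into sets of positive measure, put

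$$d_{\mathcal P}(A,Z)=\sum_{C\in\mathcal P}|\nu(A\cap C)-\nu(Z\cap C)|.$$

If $B$ is a union of cells of $\mathcal P$, then (1) gives

$$|d(A,B)-d(Z,B)|\le d_{\mathcal P}(A,Z). \tag{6}$$

The next lemma represents $-d_{\mathcal P}(\cdot,Z)$ as a diagonal trace, with estimates independent of the partition.

**Lemma 3.3.** *There are functions $K_{\mathcal P,Z}:\Gamma^n\times\Gamma^n\to\mathbb R$ with the following properties.*

(i) *$K_{\mathcal P,Z}(A,B)\le-d_{\mathcal P}(A,Z)-2d(A,B)$, with equality when $A=B$.*

(ii) *Moving either variable a distance $t$ changes $K_{\mathcal P,Z}$ by at most $8\eta(t)$.*

(iii) *For fixed $\mathcal P$, any nonempty $\mathcal Z\subset\Gamma^n$, and any bounded family of numbers $c_Z$, the function $\sup_{Z\in\mathcal Z}(c_Z+K_{\mathcal P,Z})$ is regular in each variable.*

*Proof.* For $|s-t|\le\delta\le1$, let

$$\kappa(s,t,\delta)=-\sqrt{s^2+\delta^2}+\frac{(s-t)^2}{\delta}-3\eta(\delta),$$

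where the middle term is $0$ if $\delta=0$. This function is continuous. We claim that it is convex in $(s,\delta)$ for fixed $t$, and convex in $(t,\delta)$ for fixed $s$.

Let $\delta>0$ and $r=(s-t)/\delta\in[-1,1]$. The second derivative in the direction $(a,b)$ of the $(s,\delta)$-plane is

$$-\frac{(\delta a-sb)^2}{(s^2+\delta^2)^{3/2}}+\frac{2(a-rb)^2+3b^2}{\delta}\ \ge\ \frac{-a^2+2(a-rb)^2+2b^2}{\delta}\ \ge\ 0.$$

In the $(t,\delta)$-plane it is

$$-\frac{s^2b^2}{(s^2+\delta^2)^{3/2}}+\frac{2(a+rb)^2+3b^2}{\delta}\ \ge\ 0.$$

The claim follows by continuity.

Write $\nu_C(A)=\nu(A\cap C)/\nu(C)$, and define

$$K_{\mathcal P,Z}(A,B)=\sum_{C\in\mathcal P}\nu(C)\,\kappa\big(\nu_C(A)-\nu_C(Z),\ \nu_C(B)-\nu_C(Z),\ \nu_C(A\,\Delta\,B)\big).$$

Property (i) follows from $\kappa(s,t,\delta)\le-|s|-2\delta$ and $\kappa(s,s,0)=-|s|$.

For (ii), suppose that one variable is changed on a set $N$, and put $x_C=\nu_C(N)$. In the cell $C$, each of $s$, $s-t$ and $\delta$ changes by at most $x_C$. The three terms of $\kappa$ therefore change by at most $2x_C$, $3x_C$ and $3\eta(x_C)$, respectively. By Jensen's inequality, the total change is at most

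$$8\sum_C\nu(C)\eta(x_C)\le8\eta(\nu(N)).$$

For (iii), fix $B$ and replace $\chi_A$ by $u\in Q$. Then $\nu_C(A)$ and $\nu_C(A\,\Delta\,B)$ become the averages of $u$ and $|u-\chi_B|$ over $C$. These are affine and $w^*$-continuous in $u$, and the inequalities $|s-t|\le\delta\le1$ persist. The functions $c_Z+K_{\mathcal P,Z}$ form a bounded equicontinuous family of convex functions of these finitely many averages. Their supremum is thus convex and $w^*$-continuous. The second variable is treated in the same way. ∎

We now pass to an arbitrary Lipschitz function.

**Lemma 3.4.** *There is an absolute constant $C_0$ such that, for every $L$-Lipschitz function $H:\Gamma^n\to\mathbb R$, there is a function $W:\Gamma^n\times\Gamma^n\to\mathbb R$ that is tame in each variable and satisfies*

$$H(A)-C_0L\,\omega(d(A,B))\le W(A,B)\le\min\{H(A),H(B)\}, \tag{7}$$

$$W(A,V)+W(V,B)\le W(A,B)+H(V) \tag{8}$$

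*for all $A,B,V$. In particular, $W(A,A)=H(A)$.*

*Proof.* We may assume that $L=1$. Let $(B_k)_{k\ge1}$ be dense in $\Gamma^n$, and let $\mathcal P_k$ be the partition generated by $B_1,\dots,B_k$. For $j\ge0$, put

$$\varepsilon_j=2^{-j},\qquad m_j=88\log(88/\varepsilon_j),\qquad M_j=m_1+\dots+m_j,$$

with $M_0=0$. Let $k(j,Z)$ be the least $k$ such that $d(Z,B_k)\le2\varepsilon_j$. Note that $k(0,Z)=1$. With $\mathcal P=\mathcal P_{k(j,Z)}$, define

$$T_{j,Z}(A,B)=H(Z)-5\varepsilon_j+11K_{\mathcal P,Z}(A,B)-M_j\,d(A,B),$$

and let

$$D=\sup_{j\ge0,\ Z\in\Gamma^n}T_{j,Z},\qquad D_J=\sup_{0\le j\le J,\ Z\in\Gamma^n}T_{j,Z}.$$

*Step 1. Upper and lower bounds.* For $k=k(j,Z)$, inequality (6) gives

$$d(A,Z)\le d(A,B_k)+d(Z,B_k)\le d_{\mathcal P}(A,Z)+4\varepsilon_j.$$

Since $H$ is $1$-Lipschitz, Lemma 3.3(i) yields

$$T_{j,Z}(A,B)\le\min\{H(A),H(B)\}-\varepsilon_j-10\,d_{\mathcal P}(A,Z)-M_j\,d(A,B). \tag{9}$$

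On the other hand, $K_{\mathcal P,A}(A,B)\ge-8\eta(d(A,B))$ by Lemma 3.3(i) and (ii). Also $88\eta(t)\le\varepsilon_j+m_jt$ by (4). Thus, for $j\ge1$,

$$T_{j-1,A}(A,B)\ge H(A)-11\varepsilon_j-M_j\,d(A,B). \tag{10}$$

It follows that $D(A,A)=H(A)$. Comparing (9) for $j>J$ with (10) for $j=J+1$ gives

$$0\le D-D_J\le6\varepsilon_J. \tag{11}$$

If $A\ne B$, use (10) with the index $j$ for which $\varepsilon_j<d(A,B)\le2\varepsilon_j$. Since $M_j=O(j^2)$, there is an absolute constant $C_1$ such that

$$H(A)-C_1\omega(d(A,B))\le D(A,B)\le\min\{H(A),H(B)\}. \tag{12}$$

*Step 2. The function $D$ is tame in each variable.* Fix $J$. Let $D_{J,l}$ be the supremum of those $T_{j,Z}$ for which $j\le J$ and $k(j,Z)\le l$. Only finitely many partitions occur here, so $D_{J,l}$ is regular in each variable by Lemma 3.3(iii) and (1). Clearly $D_{J,l}\le D_J$. We claim that

$$D_J(A,B)=D_{J,l}(A,B)\quad\text{whenever } d(A,B_l)<\varepsilon_J. \tag{13}$$

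Consider an omitted term, so that $j\le J$ and $k(j,Z)>l$. Then $j\ge1$ and $d(Z,B_l)>2\varepsilon_j$. By (6), $d_{\mathcal P}(A,Z)>\varepsilon_j$. Hence (9) and (10) give

$$T_{j,Z}(A,B)\le H(A)-11\varepsilon_j-M_j\,d(A,B)\le T_{j-1,A}(A,B).$$

The last term is not omitted, because $k(j-1,A)\le l$. This proves (13).

The open balls in (13) cover $\Gamma^n$ as $l$ varies. Thus $D_J$ is locally regular in each variable, and $D$ is tame in each variable by (11).

*Step 3. An approximate form of* (8). Put $x=d(A,V)$ and $y=d(V,B)$. We show that, for an absolute constant $C_2$,

$$D(A,V)+D(V,B)-D(A,B)-H(V)\le C_2\,\eta(\min\{x,y\}). \tag{14}$$

This is clear if $xy=0$. Suppose that $0<y\le x$, and choose $J\ge0$ with $\varepsilon_J\le\eta(y)<2\varepsilon_J$. By (11) and Lemma 3.3(ii),

$$D(A,V)-D(A,B)\le6\varepsilon_J+88\eta(y)+M_Jy\le94\eta(y)+M_Jy.$$

By (9), $D(V,B)-H(V)\le\sup_j(-\varepsilon_j-M_jy)$. The left side of (14) is therefore at most

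$$94\eta(y)+\sup_{j\ge0}\big[(M_J-M_j)y-\varepsilon_j\big].$$

The bracket is negative for $j\ge J$. For $j=J-i$ with $i\ge1$, we have $\varepsilon_j\ge2^{i-1}\eta(y)$ and

$$(M_J-M_j)y\le i\,m_Jy\le88\,i\,y\log(176/y)\le528\,i\,\eta(y).$$

Thus (14) holds with $C_2=94+\max_{i\ge1}(528i-2^{i-1})$. If $0<x\le y$, apply the same estimates, with $x$ in place of $y$, to $D(V,B)-D(A,B)$ and $D(A,V)-H(V)$.

Finally, put

$$W(A,B)=D(A,B)-C_2\,\omega(d(A,B)).$$

By (1) and the concavity of $\omega$, the function $-\omega(d(A,B))$ is regular in each variable. So $W$ is tame in each variable. Inequality (7) follows from (12), and (8) follows from (14) and (5). ∎

The following theorem splits countably many functions at once.

**Theorem 3.5.** *For $i=1,2,\dots$, let $H_i:\Gamma^n\to[0,\infty)$ be $L_i$-Lipschitz. Then there are functions $F_i,G_i\ge0$ such that*

(i) *$F_i+G_i=H_i$;*

(ii) *$F_i$ and $G_i$ have modulus of continuity $(C_0+1)L_i\,\omega$;*

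(iii) *every $(\Omega,\Lambda,\lambda)$ has one Morris sequence along which all the $F_i$ satisfy* (2), *and another along which all the $G_i$ do.*

*Proof.* Let $W_i$ be the function given by Lemma 3.4 for $H_i$. A *splitting* on a finite set $P\subset\Gamma^n$ will mean a family of functions $F_i,G_i:P\to[0,\infty)$ with $F_i+G_i=H_i$ and

$$F_i(A)+G_i(B)\ge W_i(A,B)\qquad(A,B\in P). \tag{15}$$

Given a splitting, define on all of $\Gamma^n$

$$F_i^-(V)=\max\Big\{0,\ \max_{B\in P}\big[W_i(V,B)-G_i(B)\big]\Big\},$$

$$G_i^-(V)=\max\Big\{0,\ \max_{A\in P}\big[W_i(A,V)-F_i(A)\big]\Big\}.$$

Both are $0$ if $P$ is empty. They are tame, and they agree on $P$ with $F_i$ and $G_i$, by (15) and $W_i(A,A)=H_i(A)$.

Moreover, $F_i^-+G_i^-\le H_i$. Indeed, each square bracket is at most $H_i(V)$ by (7). By (8) and (15), the sum of two brackets satisfies

$$W_i(A,V)+W_i(V,B)-F_i(A)-G_i(B)\le H_i(V).$$

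We can therefore extend the splitting to any point $V$ by either of two rules, applied for all $i$:

$$\text{(F)}\qquad F_i(V)=F_i^-(V),\qquad G_i(V)=H_i(V)-F_i^-(V);$$

$$\text{(G)}\qquad G_i(V)=G_i^-(V),\qquad F_i(V)=H_i(V)-G_i^-(V).$$

In both cases $F_i(V)\ge F_i^-(V)$ and $G_i(V)\ge G_i^-(V)$, so nonnegativity and (15) are preserved. If $V$ already belongs to $P$, neither rule changes anything.

Let $\mathcal D$ be a countable dense subset of $\Gamma^n$. Choose a sequence $(\Omega_s,\Lambda_s,\lambda_s,\tau_s)$, $s\ge1$, in which every element of

$$\mathcal D\times\mathcal D\times(\mathbb Q\cap[0,1])\times\{\mathrm F,\mathrm G\}$$

occurs infinitely often. Start with $P=\varnothing$. At stage $s$, first extend the splitting to $\Omega_s$ and then to $\Lambda_s$ by rule (F), and form the envelopes of the resulting splitting.

If $\tau_s=\mathrm F$, apply Corollary 3.2 to $(F_1^-,\dots,F_s^-)$. It gives a point $V_s$ with

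$$\begin{gathered}\|\chi_{V_s}-(1-\lambda_s)\chi_{\Omega_s}-\lambda_s\chi_{\Lambda_s}\|_*\le1/s,\\ F_i^-(V_s)\le(1-\lambda_s)F_i(\Omega_s)+\lambda_sF_i(\Lambda_s)+1/s\qquad(i\le s).\end{gathered} \tag{16}$$

Extend the splitting to $V_s$ by rule (F). If $\tau_s=\mathrm G$, do the same with the $G_i^-$ and rule (G).

This defines $F_i$ and $G_i$ on a dense set. On that set, (15) and (7) give

$$G_i(A)-G_i(B)=H_i(A)-F_i(A)-G_i(B)\le H_i(A)-W_i(A,B)\le C_0L_i\,\omega(d(A,B)).$$

Hence $G_i$ and $F_i=H_i-G_i$ extend continuously to nonnegative functions satisfying (i) and (ii).

To prove (iii), fix $(\Omega,\Lambda,\lambda)$. Choose stages $s_k\to\infty$ of type F with $(\Omega_{s_k},\Lambda_{s_k},\lambda_{s_k})\to(\Omega,\Lambda,\lambda)$. By (16), $\chi_{V_{s_k}}\to u_\lambda$ weak*, and every $F_i$ satisfies the inequality in (2) along $(V_{s_k})$. Put

$$V^k=\big(V_{s_k}\cup(\Omega\cap\Lambda)\big)\cap(\Omega\cup\Lambda).$$

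Since $u_\lambda=1$ on $\Omega\cap\Lambda$ and $u_\lambda=0$ outside $\Omega\cup\Lambda$, we have $d(V^k,V_{s_k})\to0$. Thus $(V^k)$ is a Morris sequence, and by (ii) it satisfies (2) for every $F_i$. The stages of type G give a sequence for the $G_i$. ∎

We can now answer the question of the introduction.

**Theorem 3.6.** *A function $H:\Gamma^n\to\mathbb R^p$ is the sum of two continuous convex functions $F,G:\Gamma^n\to\mathbb R^p$ if and only if it is continuous and its components are bounded below. In that case the summands can be chosen so that the following also hold.*

(i) *If $H\geqq0$, then $F\geqq0$ and $G\geqq0$.*

(ii) *If $H$ is uniformly continuous, then so are $F$ and $G$.*

(iii) *If $H$ is Hölder continuous of exponent $\alpha\in(0,1]$, then $F$ and $G$ have modulus of continuity $O\big(t^\alpha\log^{2\alpha}(1/t)\big)$ as $t\to0$.*

*Proof.* Let $f$ be a component of a continuous convex function, and fix $\Omega$. Choose $\lambda\in(0,1)$ such that $f>f(\Omega)-1$ on the ball of radius $2\lambda$ about $\Omega$. For any $\Lambda$, a Morris sequence for $(\Omega,\Lambda,\lambda)$ eventually lies in this ball. Hence (2) gives $f(\Lambda)\ge f(\Omega)-1/\lambda$. This proves necessity.

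For sufficiency, subtract from each component of $H$ its infimum. These constants are added to $F$ at the end. Call a function *simple* if it is a locally finite sum of countably many nonnegative Lipschitz functions.

Given a continuous $h\ge0$ and $\varepsilon>0$, there is a simple $h'$ with $h-\varepsilon\le h'\le h$. To see this, cover $\Gamma^n$ by open balls $U_1,U_2,\dots$ such that $h$ oscillates by at most $\varepsilon$ on each doubled ball $2U_k$. Take Lipschitz functions $0\le\psi_k\le1$ equal to $1$ on $U_k$ and to $0$ outside $2U_k$. The functions $\psi_k\prod_{l<k}(1-\psi_l)$ form a locally finite partition of unity, so we may take

$$h'=\sum_k\Big(\inf_{2U_k}h\Big)\,\psi_k\prod_{l<k}(1-\psi_l).$$

Repeating this with the successive remainders and $\varepsilon=2^{-r}$, we write each component of $H$ as a uniformly convergent series of simple functions.

Apply Theorem 3.5 to the countable family of all Lipschitz functions that occur, for all components together. In each component, add the $F$-parts of the functions occurring in the first $R$ terms of the series. Call the resulting vector function $F^R$, and define $G^R$ similarly. Each part lies between $0$ and the function it splits. Hence these sums are locally finite and continuous, and they converge uniformly as $R\to\infty$ to functions $F,G\geqq0$ with $F+G=H$.

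We check that $F^R$ is convex. Fix $V$ and $\Lambda$. On some neighborhood of $V$, all but finitely many terms of $F^R$ vanish. For small $\theta$, the Morris sequence for $(V,\Lambda,\theta)$ given by Theorem 3.5(iii) eventually lies in that neighborhood. Add the inequalities (2) for the finitely many remaining terms. The omitted terms vanish at $V$ and are nonnegative at $\Lambda$, so

$$\limsup_kF^R(V^k)\leqq(1-\theta)F^R(V)+\theta F^R(\Lambda).$$

By Lemma 3.1, $F^R$ is convex, and therefore so is $F$. The same argument applies to $G$. This proves sufficiency and (i).

For (ii) and (iii) we choose the series differently. Let $h\ge0$ be a uniformly continuous component, with $\inf h=0$. Since $\nu$ is atomless, any two points are joined by $N$ steps of length at most $1/N$. Thus $h$ is bounded. For positive numbers $L_r\uparrow\infty$, the functions

$$h_r(A)=\inf_B\big[h(B)+L_r\,d(A,B)\big]\qquad(r\ge0)$$

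are $L_r$-Lipschitz and increase uniformly to $h$. Use the series $h=\sum_{r\ge0}(h_r-h_{r-1})$, with $h_{-1}=0$. Then $F^R$ and $G^R$ are finite sums of uniformly continuous functions, which proves (ii).

For $\alpha=1$, assertion (iii) follows by applying Theorem 3.5 directly to the components. For $\alpha<1$, normalize so that $|h(A)-h(B)|\le d(A,B)^\alpha$, and take $L_r=2^{r(1-\alpha)}$. Then

$$0\le h-h_r\le\sup_{t\ge0}(t^\alpha-L_rt)\le2^{-r\alpha}.$$

So $h_r-h_{r-1}$ is bounded by $2\cdot2^{-r\alpha}$ and is $2L_r$-Lipschitz. The corresponding components of $F$ and $G$ therefore have modulus at most

$$2\sum_{r\ge0}\min\big\{2^{-r\alpha},\ (C_0+1)2^{r(1-\alpha)}\omega(t)\big\}=O\big(\omega(t)^\alpha\big),$$

as one sees by splitting the sum where $2^{-r}$ passes $\omega(t)$. ∎

Intersections of two convex subfamilies are almost as unrestricted.

**Corollary 3.7.** *If $S\subset U\subset\Gamma^n$, with $S$ closed and $U$ open, then there are open convex subfamilies $S_1,S_2$ such that $S\subset S_1\cap S_2\subset U$.*

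*Proof.* Take a continuous $H\ge0$ equal to $0$ on $S$ and to $1$ outside $U$. Write $H=F+G$ as in Theorem 3.6(i), and put $S_1=\{F<1/2\}$ and $S_2=\{G<1/2\}$. These families are convex by (2), and both inclusions are immediate. ∎

The logarithmic factor in Theorem 3.6(iii) cannot be removed when $\alpha=1$. The proof adapts the iteration used to rule out concave corners in traces of separately convex functions on the plane; see [12] and [11, Lemma 3.1].

**Theorem 3.8.** *Let $H(A)=-|\nu(A)-1/2|$, and suppose that $H=F+G$ with $F,G:\Gamma^n\to\mathbb R$ convex. Then there is $c>0$ such that, for all sufficiently small $t>0$,*

$$\sup_{d(A,B)\le t}|F(A)-F(B)|\ge c\,t\log(1/t),$$

*and the same holds for $G$. In particular, $H$ is Lipschitz but neither summand is.*

*Proof.* For $a<b$, call a triple $(a,b,y)$ *attainable* if there are sequences $A_k,B_k$ with

$$\nu(A_k)\to\tfrac12+a,\qquad\nu(B_k)\to\tfrac12+b,\qquad d(A_k,B_k)\to b-a,$$

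$$\limsup_k\big[F(A_k)+G(B_k)\big]\le y.$$

Given such sequences and $\theta\in(0,1)$, replace $A_k$ by a late term $V_k$ of a Morris sequence for $(A_k,B_k,\theta)$ along which $F$ satisfies (2). We can arrange that

$$\nu(V_k)\to\tfrac12+a+\theta(b-a),\qquad d(V_k,B_k)\to(1-\theta)(b-a),$$

$$F(V_k)+G(B_k)\le(1-\theta)\big[F(A_k)+G(B_k)\big]+\theta H(B_k)+1/k.$$

Alternatively, we can move $B_k$ toward $A_k$ using the convexity of $G$. Thus both of the triples

$$\big(a+\theta(b-a),\ b,\ (1-\theta)y-\theta|b|\big),\qquad\big(a,\ b-\theta(b-a),\ (1-\theta)y-\theta|a|\big)$$

are attainable. Using the first move with $\theta=1/4$ and then the second with $\theta=1/3$ gives

$$(-x,x,y)\ \longmapsto\ \Big(-\frac x2,\ x,\ \frac{3y-x}4\Big)\ \longmapsto\ \Big(-\frac x2,\ \frac x2,\ \frac y2-\frac x3\Big).$$

The triple $(-1/2,1/2,y_0)$ is attainable with $y_0=F(\varnothing)+G(Y)$. By induction, so is

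$$\big(-2^{-r-1},\ 2^{-r-1},\ 2^{-r}(y_0-r/3)\big)$$

for every $r\ge0$. For the corresponding sequences, $d(A_k,B_k)\to2^{-r}$, while

$$G(A_k)-G(B_k)=H(A_k)-\big[F(A_k)+G(B_k)\big],$$

$$F(B_k)-F(A_k)=H(B_k)-\big[F(A_k)+G(B_k)\big].$$

Both differences have lower limit at least $2^{-r}(r/3-y_0-1/2)$. Choosing $r$ with $2^{-r}<t\le2^{1-r}$ completes the proof. ∎

We have not determined the exact worst-case modulus for Lipschitz functions. Its order lies between $t\log(1/t)$ and $t\log^2(1/t)$.

**Remark 3.9.** If a real-valued $H$ is not convex, then neither summand in Theorem 3.6 is differentiable on $\Gamma^n$. Indeed, suppose that at every $V$ there is $f_V\in L_1(\nu)$ with

$$F(A)=F(V)+\langle f_V,\chi_A-\chi_V\rangle+o(d(A,V)).$$

Along any Morris sequence for $(V,\Lambda,\theta)$, all limit points of $F(V^k)$ equal $F(V)+\theta\langle f_V,\chi_\Lambda-\chi_V\rangle+o(\theta)$, uniformly in the choice of sequence. Convexity of $F$ then gives $\langle f_V,\chi_\Lambda-\chi_V\rangle\le F(\Lambda)-F(V)$. So the sequences that serve $G$ verify the hypothesis of Lemma 3.1 for $F+G$, and $H$ is convex.

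We end with an explicit example, which also shows the effect on problem (P1).

**Example 3.10.** Let $n=1$ and $X=[0,1]^2$ with Lebesgue measure. Put

$$m_A(x)=\int_0^1\chi_A(x,y)\,dy,\qquad q(A)=\int_0^1m_A(x)^2\,dx.$$

Consider Morris sequences of the form $V^k=(\Lambda\cap E_k)\cup(\Omega\setminus E_k)$.

If $E_k$ is the set where the fractional part of $kx$ is less than $\lambda$, then $q(V^k)\to(1-\lambda)q(\Omega)+\lambda q(\Lambda)$. Hence $-q$ is convex. If $ky$ is used instead, then $m_{V^k}\to(1-\lambda)m_\Omega+\lambda m_\Lambda$ almost everywhere. Hence $q-\mu^2$, which is the variance of $m_A$, is convex. The sum of these two convex functions is $-\mu^2$.

The same sequences show that the Lipschitz functions

$$F=(\mu,\ q-\mu^2-\mu),\qquad G=\mu-q-\tfrac18$$

are each convex. Also $G(\varnothing)=G(X)<0$. Let $\mathcal A=\{G\le0\}$. Then $F(\mathcal A)+\mathbb R^2_+$ is contained in the closed set

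$$\{(t,w):t\ge0,\ w\ge-t^2-\tfrac18\}.$$

Choose $\Omega$ so that $m_\Omega$ takes each of the values $\frac12\pm\frac1{\sqrt8}$ on half of $[0,1]$. Then $G(\Omega)=0$ and $F(\Omega)=(\frac12,-\frac38)$. It follows that

$$\overline{F(\mathcal A)+\mathbb R^2_+-F(\Omega)}\cap\mathbb R^2_-=\{0\},$$

so $\Omega$ is a proper $\mathbb R^2_+$-solution of (P1) in the sense of [7].

Under these hypotheses, [7, Theorem 3.8] asserts that $\Omega$ minimizes some positively weighted sum of the components of $F$ over $\mathcal A$. It does not, because $\varnothing$ and $X$ are feasible and $\frac12(F(\varnothing)+F(X))=(\frac12,-\frac12)$. The argument in [7, Lemma 3.5] needs $F$ to remain convex on the subfamily $\{G<0\}$, and this does not follow from the separate convexity of $F$ and $G$.
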